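# EXACT CONDITIONS FOR THE POLICY CONVERGENCE OF $\phi$-UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\phi$-update of Li, Liu and Wei (2025) multiplies each action probability by an increasing function $\phi$ of its advantage. Its policies are known to converge on finite MDPs when $\log\phi$ has a bounded derivative near $0$. We replace this sufficient condition by exact ones. On finite MDPs, the policies converge for all step sizes bounded away from zero and infinity if and only if $\int_0(\phi(t)-\phi(-t))\,dt/t<\infty$. We then remove the dependence on the number of states and on the advantage gap. Suppose that $\phi$ has positive finite one-sided derivatives at $0$, and let $\kappa$ be the left derivative divided by the right one. The policies converge on every countable-state MDP with discount factor $\gamma$ if and only if $\gamma\le\kappa<1/\gamma$. In this range the policy trajectory has uniformly bounded length, and the values converge at a dimension-free $O(1/k)$ rate. Outside it, the policy can oscillate forever under a constant step size and uniform initialization.

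## 1 INTRODUCTION

Consider a discounted Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, reward $r$ and discount factor $\gamma$. A policy $\pi$ has value and action value
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big],\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),$$
and advantage $A^\pi=Q^\pi-V^\pi$. Most guarantees for policy optimization state that the values of the iterates approach the optimal value. If a state has several optimal actions, this leaves open whether the policy itself has a limit.

We study this question for the update
$$\pi^+(a|s)\propto\pi(a|s)\,\phi\big(\eta A^\pi(s,a)\big),$$
introduced by Li et al. (2025) under the name $\phi$-update. The choice $\phi=\exp$ gives softmax natural policy gradient (NPG).

### 1.1 RELATED WORKS

**$\phi$-update** The closest result is Theorem 3.3 of Li et al. (2025), extended to variable step sizes in their Theorem H.3. It proves policy convergence on finite MDPs for step sizes bounded away from zero and infinity, provided that $\log\phi$ has a bounded derivative near $0$. Their proof shows that the value error eventually decays geometrically, and then sums the increments of the log-probabilities. The sufficiency half of our Theorem 3.1 follows this strategy.

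**Policy mirror descent** Policy convergence of policy mirror descent (PMD) is known with vanishing regularization (Li et al., 2023) and for certain smooth mirror maps (Lin & Zhang, 2022). Li & Wei (2026a) prove it for decomposable Legendre mirror maps with any constant step size. They work on finite MDPs and use the advantage gap to show that the value errors are summable. Li & Wei (2026b) obtain divergence from a non-decomposable mirror map with an oscillating term. One of our finite counterexamples also places an oscillation in the update rule. The others work for a prescribed $\phi$.

**Convergence rates** Dimension-free $O(1/k)$ value bounds for NPG and PMD come from telescoping a Bregman divergence (Agarwal et al., 2021; Xiao, 2022), following the regret analysis of Even-Dar et al. (2009). Gap-dependent linear rates for NPG appear in Khodadadian et al. (2021), and two-sided bounds for all iterates in Müller & Cayci (2024). Asad et al. (2025) analyze $\phi(t)=1+t$ and obtain a linear rate with trajectory-dependent constants.

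### 1.2 MOTIVATION AND CONTRIBUTION

The existing theorem leaves two questions. The first is whether any regularity of $\phi$ is needed. The second is whether policy convergence depends on having a positive advantage gap. The known proof starts once the value error is below that gap, and Li et al. (2025, Remark B.2) point out that this time is difficult to estimate for general $\phi$. We answer both questions.

**An exact condition on finite MDPs** A Dini condition at $0$ is necessary and sufficient for policy convergence with step sizes bounded away from zero and infinity. For constant step sizes, it is the weakest sufficient condition that involves only the behavior of $\phi$ near $0$ (Theorem 3.1).

**Dimension-free policy convergence** When the slope ratio of $\phi$ at $0$ satisfies $\gamma\le\kappa<1/\gamma$, we bound the length of the policy trajectory independently of the states, rewards and transitions (Theorem 3.2). This covers infinite state spaces, zero gap and vanishing step sizes. It also gives an $O(1/k)$ value bound and a non-asymptotic form of the exact linear rate.

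**Sharpness of the range** For every other $\kappa\in(0,\infty)$ there is a countable MDP on which the policy diverges (Theorem 3.3).

## 2 NOTATIONS, SETTINGS AND $\phi$-UPDATE

### 2.1 NOTATIONS AND SETTINGS

Throughout, $\mathcal A$ is finite, $r\in[0,1]$, $\gamma\in(0,1)$, and policy evaluation is exact. An MDP is *countable* if $\mathcal S$ is finite or countably infinite. The optimal value $V^*$ is then the unique bounded solution of the Bellman optimality equation. A policy is optimal exactly when it is supported on $\mathcal A_s^*=\{a:A^*(s,a)=0\}$ at every state (Puterman, 1994, Chapter 6).

We write $V^k,Q^k,A^k$ for the functions associated with $\pi^k$. We also write $t^+=\max\{t,0\}$ and $\operatorname{logit}x=\log\frac{x}{1-x}$. *Policy convergence* means that $\pi^k(a|s)$ converges for every $(s,a)$.

### 2.2 $\phi$-UPDATE AND ASSUMPTIONS

A *scaling function* is a continuous, strictly increasing map $\phi:(-L,L)\to(0,\infty)$, where $0<L\le\infty$. Multiplying $\phi$ by a constant does not affect the update, so we normalize $\phi(0)=1$. Put
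$$\psi=\log\phi,\qquad \omega(t)=\psi(t)-\psi(-t).$$

**Definition 2.1** (Li et al., 2025). *Starting from a strictly positive policy $\pi^0$, the $\phi$-update with step sizes $\eta_s^k>0$ is*
$$\pi^{k+1}(a|s)=\frac{\pi^k(a|s)\,\phi(\eta_s^kA^k(s,a))}{Z_s^k},$$
*where $Z_s^k$ normalizes the distribution. Only runs with $|\eta_s^kA^k(s,a)|<L$ are considered.*

**Assumptions.** We use two conditions.

(D) $\displaystyle\int_0^{t_0}\frac{\phi(t)-\phi(-t)}{t}\,dt<\infty$ for some $t_0\in(0,L)$.

(S) The limits $c_\pm=\lim_{t\to0^\pm}(\phi(t)-1)/t$ exist and lie in $(0,\infty)$. In this case $\kappa:=c_-/c_+$.

Both (S) and the bounded derivative assumption of Li et al. (2025) give $\omega(t)=O(t)$, so each implies (D).

## 3 CONVERGENCE ANALYSIS OF $\phi$-UPDATE

The results of the three subsections are proved in Appendices B, C and D, respectively.

### 3.1 POLICY CONVERGENCE ON FINITE MDPS

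**Theorem 3.1** (Exact Condition on Finite MDPs). *Fix $\gamma$ and a scaling function $\phi$. The following are equivalent, where (b)–(d) range over all finite MDPs with discount factor $\gamma$ and all positive initial policies.*

*(a) Condition* (D) *holds.*

*(b) The policies converge whenever $0<\inf_{s,k}\eta_s^k\le\sup_{s,k}\eta_s^k<\infty$.*

*(c) For every constant step size, the policies converge to a policy whose support at each state is exactly $\mathcal A_s^*$.*

*(d) For every constant step size and every scaling function $\tilde\phi$ that agrees with $\phi$ near $0$, the policies of $\tilde\phi$-update converge.*

*Under* (D)*, the limit in (b) also has support $\mathcal A_s^*$. If* (D) *fails, each of (b)–(d) has a counterexample with two actions and at most five states.*

**Remark 3.1.** The equivalence of (a) and (b) is the sharp form of Theorem H.3 of Li et al. (2025). The equivalence of (a) and (d) shows that the regularity assumption in their constant step size theorem cannot be dropped, and that (D) is its weakest possible local replacement.

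### 3.2 DIMENSION-FREE POLICY CONVERGENCE

**Theorem 3.2** (Dimension-Free Policy Convergence). *Suppose that* (S) *holds and*
$$\gamma\le\kappa<1/\gamma.\tag{1}$$
*Fix $0<\eta<(1-\gamma)L$ and $p>0$. There is a constant $C=C(\phi,\eta,\gamma,p)$ with the following property. On every countable MDP, if $\pi^0\ge p$ and $\eta_s^k=\eta_k\in(0,\eta]$, then for every state $s$,*
$$\sum_{k\ge0}\eta_k\big(V^*(s)-V^k(s)\big)\le C,\qquad \sum_{k\ge0}\big\|\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s)\big\|_1\le C,\tag{2}$$
*and $\pi^k(a|s)\ge1/C$ for all $k$ and all $a\in\mathcal A_s^*$. In particular, the policies converge. If $\sum_k\eta_k=\infty$, the limit $\pi^\infty$ is optimal and has support exactly $\mathcal A_s^*$.*

If $\phi'(0)$ exists and is positive, then $\kappa=1$ and (1) holds for every $\gamma$.

The proof does not use a mirror descent representation. We bound $\psi$ from below using the function $(1-\exp(-\lambda t))/\lambda$. This separates the error at a state from the errors at its successors, up to an exponential weight. The weight is monotone in $k$ because the values increase, so summation by parts removes it.

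Since the value error is nonincreasing, (2) gives an $O(1/k)$ rate for constant step sizes. For smooth $\phi$, the dependence on $\gamma$ and $p$ is explicit.

**Corollary 3.1** (Sublinear Rate). *Suppose that $\phi(t)=1+ct+O(t^2)$ as $t\to0$, with $c>0$. Fix $B\in(0,L)$. If $\pi^0\ge p$ and $\eta_s^k=\eta_k\le B(1-\gamma)$, then on every countable MDP*
$$\|V^*-V^k\|_\infty\le\frac{C(\phi,B)\,(1+\log(1/p))}{(1-\gamma)\sum_{j\le k}\eta_j}.$$

**Remark 3.2.** With uniform initialization and $\eta_k=B(1-\gamma)$, this is $O\big(\log|\mathcal A|/((1-\gamma)^2k)\big)$. It has the same order as the NPG bound of Agarwal et al. (2021) at that step size.

**Corollary 3.2** (Exact Linear Rate at Every Iteration). *In Theorem 3.2, let $\eta_k=\eta$ and let $\phi$ be locally Lipschitz. There is $C=C(\phi,\eta,\gamma,p)$ such that*
$$C^{-1}\phi(\eta A^*(s,a))^k\le\pi^k(a|s)\le C\,\phi(\eta A^*(s,a))^k\qquad\text{for all }k,s,a.$$
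*Suppose also that non-optimal actions exist and $\Delta:=\inf\{|A^*(s,a)|:a\notin\mathcal A_s^*\}>0$. With $\rho=\phi(-\eta\Delta)$,*
$$C^{-1}\Delta\rho^k\le\|V^*-V^k\|_\infty\le C\rho^k,\qquad \sup_s\|\pi^k(\cdot|s)-\pi^\infty(\cdot|s)\|_1\le\frac{C\rho^k}{1-\rho}.$$

**Remark 3.3.** Li et al. (2025, Theorem 3.4) identify $\rho$ as the limiting ratio of successive errors. Their global linear bound has a trajectory-dependent rate and a prefactor that grows with the number of states. Corollary 3.2 gives the rate $\rho$ from the first iteration, with a dimension-free prefactor.

### 3.3 SHARPNESS OF THE SLOPE CONDITION

**Theorem 3.3** (Policy Divergence). *Suppose that* (S) *holds and (1) fails. Fix $0<\eta<(1-\gamma)L$. There is a countable MDP on which $\phi$-update with constant step size $\eta$ and uniform initialization diverges: at one state, the probability of a fixed set of optimal actions has lower limit $0$ and upper limit $1$. Moreover, the trajectory length in (2) is unbounded over finite MDPs with the same action set.*

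The construction stacks finite MDPs so that each new layer increases the cumulative value error despite discounting. Infinitely many such stacks, acting on separated time scales, then push one state in alternating directions.

**Remark 3.4.** Theorems 3.2 and 3.3 decide every case under (S), including both endpoints. Within this class, policy convergence holds on all countable MDPs for all discount factors exactly when $\phi$ is differentiable at $0$.

## 4 EXAMPLES AND DISCUSSION

**Smooth scaling functions** Theorem 3.2 and both corollaries apply to $\exp(t)$, the sigmoid, $1+\tan t$, $1+t$ and $(1+2t)^2$, on intervals where these are positive and increasing. The step size must be common to all states. Hadamard policy gradient uses the last function with state-dependent step sizes, and is covered by Theorem 3.1.

**Infinite slope** The function $\exp(\operatorname{sgn}(t)|t|^\alpha)$ satisfies (D) for every $\alpha>0$. For $\alpha<1$, Li et al. (2025, Appendix F.1) modify it near $0$ to meet their assumption. Theorem 3.1 shows that policy convergence on finite MDPs does not require this modification. If $\psi(t)=\operatorname{sgn}(t)/\log^\beta(1/|t|)$ near $0$, then (D) holds exactly when $\beta>1$.

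**Two slopes** Let $\psi(t)=t$ for $t\ge0$ and $\psi(t)=\kappa t$ for $t<0$. This is NPG with different step sizes for positive and negative advantages. Its policies converge on every finite MDP. At $\gamma=0.99$, either $\kappa=0.98$ or $\kappa=1.02$ already permits divergence on a countable MDP.

## 5 CONCLUSION AND FUTURE WORK

Policy convergence of $\phi$-update is governed by condition (D) on finite MDPs and, under (S), by $\gamma\le\kappa<1/\gamma$ on countable MDPs.

Two questions remain open. Our countable classification does not cover one-sided derivatives that vanish, are infinite or do not exist. Also, for a particular $\phi$ violating (D), we show that constant step sizes can eliminate an optimal action on a finite MDP, but we do not decide whether they can also cause divergence there.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

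R. Asad, R. Babanezhad, I. Laradji, N. Le Roux and S. Vaswani. Fast convergence of softmax policy mirror ascent. *AISTATS*, 2025. arXiv:2411.12042.

E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

J. Hofbauer and J. Weibull. Evolutionary selection against dominated strategies. *Journal of Economic Theory*, 1996.

S. Khodadadian, P. Jhunjhunwala, S. Varma and S. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424, 2021.

W. Li, J. Liu and K. Wei. $\phi$-update: A class of policy update methods with policy convergence guarantee. *ICLR*, 2025.

W. Li and K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026a.

W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026b.

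Y. Li, G. Lan and T. Zhao. Homotopic policy mirror descent: Policy convergence, algorithmic regularization, and improved sample complexity. *Mathematical Programming*, 2023.

D. Lin and Z. Zhang. On the convergence of policy in unregularized policy mirror descent. arXiv:2205.08176, 2022.

J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

# Appendix

## A USEFUL LEMMAS

The first lemma is the ascent property of Li et al. (2025, Proposition 3.1), in a form valid for countable MDPs.

**Lemma A.1.** *For all $s$ and $k$,*
$$V^{k+1}(s)-V^k(s)\ge\frac1{Z_s^k}\sum_a\pi^k(a|s)A^k(s,a)\big(\phi(\eta_s^kA^k(s,a))-1\big)\ge0.$$

*Proof.* Each summand is nonnegative. Since $\sum_a\pi^k(a|s)A^k(s,a)=0$, the middle expression equals $\mathcal TV^k(s)-V^k(s)$, where $\mathcal T$ is the Bellman operator of $\pi^{k+1}$. Iterating this monotone contraction gives $V^{k+1}\ge\mathcal TV^k$. □

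**Lemma A.2.** *We have $A^k(s,a)\le V^*(s)-V^k(s)$, and*
$$A^k(s,a)-A^*(s,a)=(V^*-V^k)(s)-\gamma\sum_{s'}P(s'|s,a)(V^*-V^k)(s'),\tag{3}$$
$$\sup_s\sum_a\pi^k(a|s)|A^*(s,a)|\le\|V^*-V^k\|_\infty\le\frac1{1-\gamma}\sup_s\sum_a\pi^k(a|s)|A^*(s,a)|.\tag{4}$$

*Proof.* The first claim is $Q^k(s,a)\le V^*(s)$. Equation (3) follows from the definitions. Averaging (3) over $\pi^k(\cdot|s)$ gives (4). □

**Lemma A.3.** *Suppose that the actions at $s$ form two groups, and $Q^k(s,\cdot)$ is constant on each group. Let $b_k$ be the probability of the first group and $z_k=\operatorname{logit}b_k$. Let $d_k$ be $\eta_s^k$ times the difference between the first and second action values. Then*
$$z_{k+1}-z_k=\psi((1-b_k)d_k)-\psi(-b_kd_k).$$
*This increment has the sign of $d_k$. If $|d_k|<L$, its absolute value lies between $\omega(\min\{b_k,1-b_k\}|d_k|)$ and $\omega(|d_k|)$.*

*Proof.* The scaled advantages are $(1-b_k)d_k$ and $-b_kd_k$, and $\psi$ is increasing. □

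**Lemma A.4.** *For any $c\in(0,L)$ and $\sigma\in(0,1)$, condition* (D) *is equivalent to $\sum_k\omega(c\sigma^k)<\infty$.*

*Proof.* Apply the integral test with the substitution $t=c\sigma^x$, and note that $\omega(t)\sim\phi(t)-\phi(-t)$ as $t\downarrow0$. □

Finally, under (S), continuity shows that for each $B<L$ there are $0<m\le M$, depending only on $\phi$ and $B$, such that
$$\frac{\phi(t)-1}{t},\ \frac{\psi(t)}t\in[m,M]\qquad(0<|t|\le B).\tag{5}$$

## B PROOFS OF RESULTS IN SECTION 3.1

### B.1 SUFFICIENCY OF CONDITION (D)

Consider a finite MDP and step sizes as in (b). The policy $\pi^k(\cdot|s)$ is proportional to
$$w_k(s,a)=\pi^0(a|s)\prod_{j<k}\phi(\eta_s^jA^j(s,a)).$$
By Lemma A.1, $V^k$ and $A^k$ have limits $V^\infty$ and $A^\infty$. The bounds on the step sizes give three cases:

- If $A^\infty(s,a)>0$, then $w_k(s,a)$ grows at least geometrically.
- If $A^\infty(s,a)=0$, then $\log w_k(s,a)=o(k)$.
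- If $A^\infty(s,a)<0$, then $w_k(s,a)$ decays at least geometrically.

If the first case occurred at $s$, the policy would concentrate on actions of that type. This contradicts $\sum_a\pi^k(a|s)A^k(s,a)=0$. Since $\max_aA^k(s,a)\ge0$, we get $\max_aA^\infty(s,a)=0$ for every $s$. Hence $V^\infty=V^*$.

The other two cases now show that non-optimal probabilities decay geometrically. By (4),
$$\|V^*-V^k\|_\infty=O(\sigma^k)\quad\text{for some }\sigma<1.\tag{6}$$
So far (D) has not been used.

For $a\in\mathcal A_s^*$, equations (3) and (6) give $|\eta_s^kA^k(s,a)|=O(\sigma^k)$. Under (D), Lemma A.4 yields $\sum_k|\psi(\eta_s^kA^k(s,a))|<\infty$. Thus $w_k(s,a)$ has a positive finite limit for optimal actions and tends to zero for the others. This proves (b), (c) and the support claim. Statement (d) follows because $\tilde\phi$ also satisfies (D). □

### B.2 NECESSITY OF CONDITION (D)

**Lemma B.1.** *Suppose that* (D) *fails. Given $c\in(0,L)$, $\sigma\in(0,1)$, $H>0$ and a time $k'$, there is $k''>k'$ with the following property. In Lemma A.3, if $z_{k'}\ge-H$ and $c\sigma^k\le d_k<L$ for $k'\le k<k''$, then $z_{k''}\ge H$. The same holds with the signs of $z_k$ and $d_k$ reversed.*

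*Proof.* If $z_{k''}<H$, then $z_k$ increases within $[-H,H]$. Its total increase is at least $\sum_{k'\le k<k''}\omega\big(c\sigma^k/(1+e^H)\big)$. By Lemma A.4, this exceeds $2H$ for large $k''$. □

Assume that (D) fails. Fix any $\eta>0$ and $0<D<\min\{\eta,L\}$.

Our MDPs contain an absorbing state $\bot$ at which every action has reward $1$. Every other state also has an action with reward $1$. Hence $V^*\equiv1/(1-\gamma)$, and the optimal actions are those with reward $1$. Unassigned transition probability always goes to $\bot$.

A *leaf* is a state whose actions all lead to $\bot$. Its first action has reward $1$ and the others have reward $1-D/\eta$. If $x_k$ is its non-optimal probability, then its scaled error $\eta(V^*-V^k)$ equals $Dx_k$. For step sizes at most $\eta$,
$$x_{k+1}\ge e^{-\omega(D)}x_k.\tag{7}$$

Each example has a *root* with two actions of reward $1$, and $z_k,d_k$ refer to the root. Initial policies are uniform unless specified. All arguments of the scaling function stay in $[-D,D]$.

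**Failure of (c).** Send the first root action to $\bot$ and the second to a leaf. Then $d_k=\gamma Dx_k>0$. By (7) and Lemma B.1, $z_k\to\infty$. The probability of the second optimal action therefore tends to zero.

**Failure of (b).** Send the two root actions to leaves $u$ and $v$, so that $d_k=\gamma D(x_k^v-x_k^u)$. In odd phases use step size $\eta/2$ at $v$, and in even phases use $\eta/2$ at $u$. All other step sizes are $\eta$.

If an odd phase continued forever, both leaf probabilities would tend to zero by (6), and
$$x^u_{k+1}/x^u_k\to\phi(-D),\qquad x^v_{k+1}/x^v_k\to\phi(-D/2)>\phi(-D).$$
Eventually $d_k\ge\gamma Dx_k^v/2$, so $z_k\to\infty$ by (7) and Lemma B.1. Even phases are symmetric. We can therefore end phase $j$ at a finite time with $(-1)^{j+1}z_k\ge j$, and the policy diverges.

**Failure of (d).** We prescribe the trajectory of a leaf and then modify $\phi$ away from $0$ to generate it. Put
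$$\rho=\phi(-D),\qquad\sigma=\rho^{3/2},\qquad\zeta=\rho^2/8.$$
For signs $\chi_k\in\{-1,1\}$ and an integer $N$, define
$$x_k=\rho^{k+N}-\sigma^{k+N}+\chi_k\zeta^{k+N},\qquad h_k=\operatorname{logit}x_{k+1}-\operatorname{logit}x_k.$$
Uniformly in the signs, $\operatorname{logit}x_k=(k+N)\log\rho-\rho^{(k+N)/2}+O(\rho^{k+N})$. Hence
$$h_k=\log\rho+(1-\sqrt\rho)\rho^{(k+N)/2}+O(\rho^{k+N}).$$
Fix $N$ so large that, for all choices of signs, $x_k$ decreases strictly to $0$, $h_k$ decreases strictly to $\log\rho$, and
$$x_0<1/2,\qquad h_0+\psi(Dx_0)<\psi(-D/2).$$

Let $\tilde\psi=\psi$ outside $(-D,-D/2)$. Inside this interval set
$$\tilde\psi(-D(1-x_k))=h_k+\psi(Dx_k),$$
and interpolate linearly between consecutive nodes, counting $-D/2$ as a node. The nodes decrease to $-D$ and their values decrease strictly to $\psi(-D)$. Thus $\tilde\phi=\exp\tilde\psi$ is a scaling function. By Lemma A.3, one $\tilde\phi$-update with step size $\eta$ takes a leaf from $x_k$ to $x_{k+1}$.

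Take leaves $u_0,u_1,u_2$ with initial non-optimal probabilities $x_0,x_1,x_2$. The first root action moves to $u_1$ with probability $(\rho+\sigma)/2$. The second moves to $u_2$ with probability $1/2$ and to $u_0$ with probability $\rho\sigma/2$. The first two terms in the definition of $x_k$ cancel, leaving
$$d_k=\frac{\gamma D}2\big[x_{k+2}-(\rho+\sigma)x_{k+1}+\rho\sigma x_k\big]=\frac{\gamma D}2\zeta^{k+N}\big[\rho\sigma\chi_k-(\rho+\sigma)\zeta\chi_{k+1}+\zeta^2\chi_{k+2}\big].$$
Since $(\rho+\sigma)\zeta+\zeta^2\le3\rho^3/8<\rho\sigma/2$, we have $\chi_kd_k\ge c\zeta^k$ with $c=\gamma D\rho\sigma\zeta^N/4$. Also $|d_k|\le Dx_0<D/2$, so the root only uses arguments at which $\tilde\psi=\psi$. In particular $|z_k|\le k\omega(D)$, whatever the signs are.

Set $k_0=0$. Obtain $k_j$ from Lemma B.1 with constants $c,\zeta$, starting time $k_{j-1}$ and $H=j+k_{j-1}\omega(D)$. These times do not depend on the signs. Now choose $\chi_k=(-1)^{j+1}$ for $k_{j-1}\le k<k_j$. Then $(-1)^{j+1}z_{k_j}\ge j$, so the policy diverges. □

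## C PROOFS OF RESULTS IN SECTION 3.2

### C.1 TWO SCALAR INEQUALITIES

For $\lambda>0$ define
$$g(y)=\frac{1-e^{-\lambda y}}\lambda,\qquad G(y)=\frac{e^{\lambda y}-1}\lambda.$$
Both functions are increasing and vanish at $0$. The first is concave, the second is convex, $g(y)\le y\le G(y)$, and
$$g(f-q)=e^{-\lambda f}\big(G(f)-G(q)\big).\tag{8}$$

**Lemma C.1.** *Assume* (S)*. Let $B<L$, $0<\delta<\min\{c_+,c_-\}/3$ and $\nu=(c_+-c_-)^++2\delta$. There are $\lambda,K>0$, depending only on $\phi,B,\delta$, such that for $|y|\le B$ and $0<\tau\le1$,*
$$\psi(\tau y)\ge\begin{cases}\tau(c_+-\delta)g(y),&y\ge0,\\ \tau(c_-+\delta)g(y),&y\le0,\end{cases}\tag{9}$$
$$\phi(\tau y)-1\le\tau(c_--\delta)y+\tau\nu g(y^+)+Ky\big(\phi(\tau y)-1\big).\tag{10}$$
*If $\phi(t)=1+ct+O(t^2)$, one may take $\delta=\nu=0$.*

*Proof.* Since $g(\tau y)\ge\tau g(y)$, it suffices to prove (9) for $\tau=1$. By (S) and $g(y)\le y$, it holds on an interval $|y|\le t_0$ independent of $\lambda$. For $y\ge t_0$ we have $g(y)\le1/\lambda$. For $y\le-t_0$ we have $g(y)\le g(-t_0)$, which tends to $-\infty$ as $\lambda\to\infty$. Thus (9) holds on $[-B,B]$ for large $\lambda$.

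Fix such a $\lambda$. We have $g(y)/y\to1$ as $y\to0$, and $c_--\delta+\nu\ge c_++\delta$. Hence there is $t_1>0$ such that (10) holds without its nonnegative last term for $|y|\le t_1$ and all $\tau$. For $y\ge t_1$, it suffices that $K\ge1/t_1$. For $y\le-t_1$, the left side is negative, while (5) bounds the right side below by $\tau|y|(Kmt_1-c_-)$. So it suffices to require also $K\ge c_-/(mt_1)$.

In the smooth case, choose $M'>0$ such that $|\psi(t)-ct|$ and $|\phi(t)-1-ct|$ are at most $M't^2$ on $[-B,B]$. Then (10) holds with $K=M'/m$. We have $g(y)\le y-\lambda y^2/3$ whenever $\lambda y\le1$, so (9) holds near $0$ for $\lambda=3M'/c$. Since $g(y)$ is nonincreasing in $\lambda$, enlarging $\lambda$ as above gives (9) on $[-B,B]$. □

### C.2 PROOF OF THEOREM 3.2

**Proof sketch** We bound the growth of the log-probability of an optimal action. A second bound, for the most probable action, supplies the extra margin needed at $\kappa=\gamma$. Summation by parts then bounds the cumulative error at a state by the cumulative errors at its successors.

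**Additional notations** Put $B=\eta/(1-\gamma)$, $\tau_k=\eta_k/\eta$ and $f_k(s)=\eta(V^*(s)-V^k(s))\in[0,B]$. Use Lemma C.1 with a $\delta$ chosen below. Fix $s$ and $a^*\in\mathcal A_s^*$, and suppress $s$ from the notation. Define
$$y_k(a)=\eta A^k(s,a),\qquad q_k=\gamma\sum_{s'}P(s'|s,a^*)f_k(s'),$$
$$I_k=\sum_a\pi^k(a)y_k(a)\big(\phi(\tau_ky_k(a))-1\big),\qquad J_k=\sum_a\pi^k(a)\big[g(f_k)-g(y_k(a)^+)\big].$$
By Lemma A.2, $y_k(a)\le f_k$ and $y_k(a^*)=f_k-q_k$. In particular, all summands of $I_k$ and $J_k$ are nonnegative. Since $y_k$ has mean zero under $\pi^k$,
$$\sum_a\pi^k(a)(-y_k(a))^+=\sum_a\pi^k(a)y_k(a)^+\le f_k.\tag{11}$$
Lemma A.1 gives $I_k\le\phi(B)(f_k-f_{k+1})$, so
$$\sum_kI_k\le B\phi(B).\tag{12}$$
Averaging (10) over $\pi^k$ gives
$$\log Z^k\le Z^k-1\le\tau_k\nu\big(g(f_k)-J_k\big)+KI_k.\tag{13}$$

**Step 1: an optimal action.** Let $\alpha=\min\{c_+,c_-\}-3\delta$ and $\beta=\max\{c_+,c_-\}+\delta$. For either sign of $f_k-q_k$, (8) and (9) imply
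$$\psi(\tau_ky_k(a^*))\ge\tau_ke^{-\lambda f_k}\big[(c_+-\delta)G(f_k)-\beta G(q_k)\big].$$
Subtract (13), using $g(f_k)=e^{-\lambda f_k}G(f_k)$ and $c_+-\delta-\nu=\alpha$. This yields
$$\log\frac{\pi^{k+1}(a^*)}{\pi^k(a^*)}+KI_k\ge\tau_ke^{-\lambda f_k}\big[\alpha G(f_k)-\beta G(q_k)\big]+\tau_k\nu J_k.\tag{14}$$

**Step 2: the most probable action.** Let $\hat\pi_k=\max_a\pi^k(a)$, so that $\hat\pi_k\ge1/|\mathcal A|\ge p$. Let $y$ be the value of $y_k$ at a maximizing action. Then $g(y^+)\ge g(f_k)-J_k/p$. We claim that
$$\psi(\tau_ky)\ge\tau_k(c_+-\delta)\Big(g(f_k)-\frac{J_k}p\Big)-\frac{2M}{p^2}\tau_kJ_k-\frac{M\lambda}{mp}I_k.\tag{15}$$
For $y\ge0$ this follows from (9). For $y<0$ we have $g(f_k)\le J_k/p$, so the first term on the right is nonpositive. Also $\psi(\tau_ky)\ge-M\tau_k|y|$ by (5), and $|y|\le f_k/p$ by (11). There are two subcases:

- If $\lambda|y|\le1$, then $|y|\le2g(|y|)\le2g(f_k)/p\le2J_k/p^2$, by concavity of $g$.
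- If $\lambda|y|>1$, then $I_k\ge pm\tau_ky^2\ge pm\tau_k|y|/\lambda$.

Either subcase gives (15).

Put $C_1=c_+/p+2M/p^2$ and $K'=K+M\lambda/(mp)$. Subtracting (13) from (15) gives
$$\log\frac{\hat\pi_{k+1}}{\hat\pi_k}+K'I_k\ge\tau_k\alpha\,g(f_k)-\tau_kC_1J_k.\tag{16}$$

**Step 3: summation by parts.** Set $\varepsilon=(c_+-c_-)^+/C_1$. This number does not depend on $\delta$, and $\varepsilon C_1\le\nu$. Add $\varepsilon$ times (16) to (14), sum over $k<n$, and use (12). For every $n$,
$$\sum_{k<n}\tau_ke^{-\lambda f_k}\big[(1+\varepsilon)\alpha G(f_k)-\beta G(q_k)\big]\le C_2:=(1+\varepsilon)\log\frac1p+(K+\varepsilon K')B\phi(B).$$
If all partial sums of a real sequence $X_k$ are at most $C_2$, and $w_k\ge0$ is nonincreasing, then summation by parts gives $\sum_{k<n}w_kX_k\le w_0C_2$. By Lemma A.1 we may take $w_k=e^{\lambda f_k}$. Hence
$$\sum_{k<n}\tau_k\big[(1+\varepsilon)\alpha G(f_k)-\beta G(q_k)\big]\le e^{\lambda B}C_2.$$
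Convexity and $G(0)=0$ give $G(q_k)\le\gamma\sum_{s'}P(s'|s,a^*)G(f_k(s'))$. Therefore the finite quantity $R_n=\sup_s\sum_{k<n}\tau_kG(f_k(s))$ satisfies
$$\big[(1+\varepsilon)\alpha-\gamma\beta\big]R_n\le e^{\lambda B}C_2.\tag{17}$$

Let $\delta\to0$. If $\kappa\ge1$, the bracket tends to $c_+-\gamma c_-$, which is positive by (1). If $\kappa<1$, it tends to $(1+\varepsilon)c_--\gamma c_+$, which is at least $\varepsilon c_->0$ by (1). Fix $\delta$ so that the bracket is positive. Since $\tau_kG(f_k(s))\ge\eta_k(V^*(s)-V^k(s))$, the first bound in (2) follows.

**Step 4: the policies.** By (5) and (11), $\sum_a\pi^k(a)|\phi(\tau_ky_k(a))-1|\le2M\tau_kf_k$. Since $Z^k\ge\phi(-B)$,
$$\|\pi^{k+1}-\pi^k\|_1\le\frac{4M\tau_kf_k}{\phi(-B)},\qquad|\log Z^k|\le\frac{2M\tau_kf_k}{\phi(-B)}.\tag{18}$$
The first inequality proves the length bound. The second, together with $|\psi(\tau_ky_k(a^*))|\le M\tau_k(f_k+q_k)$, uniformly bounds the total variation of $\log\pi^k(a^*)$. This gives the lower bound on optimal probabilities.

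Finally, monotonicity and (2) give $\|V^*-V^k\|_\infty\le C/\sum_{j\le k}\eta_j$. If the sum diverges, (4) shows that every non-optimal probability tends to zero. □

### C.3 PROOFS OF COROLLARIES 3.1 AND 3.2

For Corollary 3.1, take $\eta=B(1-\gamma)$ and $\delta=\nu=\varepsilon=0$ above. Then $\alpha=\beta=c$, and (17) gives
$$\sum_k\eta_k\big(V^*(s)-V^k(s)\big)\le\frac{e^{\lambda B}\big(\log(1/p)+KB\phi(B)\big)}{c(1-\gamma)}.$$
Here $\lambda$ and $K$ depend only on $\phi$ and $B$. Monotonicity of the values completes the proof. □

For Corollary 3.2, write
$$\log\pi^k(a|s)-k\psi(\eta A^*(s,a))=\log\pi^0(a|s)+\sum_{j<k}\big[\psi(\eta A^j(s,a))-\psi(\eta A^*(s,a))-\log Z_s^j\big].$$
The function $\psi$ is Lipschitz on $[-B,B]$. By (2), (3) and (18), the right side is bounded in absolute value by a constant depending only on $\phi,\eta,\gamma,p$. This proves the bounds on $\pi^k$. The value bounds follow from (4), $|\mathcal A|\le1/p$ and continuity of $\phi$. Summing the first inequality in (18) from $k$ onward gives the last claim. □

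## D PROOFS OF RESULTS IN SECTION 3.3

**Proof sketch** Errors of small amplitude on separated time scales can make one state follow a controlled differential equation. Outside the range (1), suitable controls amplify the cumulative error. The classical gliding hump argument then converts unbounded cumulative errors into divergence.

**Additional notations** Let $\mathcal A=\{1,\dots,n\}$, and take $m,M$ from (5) with $B=\eta/(1-\gamma)$. All runs use step size $\eta$ and uniform initialization.

A *gadget* is a finite MDP with a marked state, in which every state has an action of reward $1$. Its *pulse* is the sequence $f_k=\eta(V^*-V^k)$ at the marked state. The pulse is nonincreasing by Lemma A.1 and summable by (6). Call $f_0$ its *height* and $\sum_kf_k$ its *area*. Adding a state that leads into a gadget does not change the run inside that gadget.

A number $R$ is *attainable* if there are gadgets of arbitrarily small height with area at least $R$.

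At a leaf as in Appendix B.2, the height is at most $D$, and the optimal action has probability at most $e^{k\omega(D)}/n$. Thus $f_k\ge D/2$ for $0\le k\le\log(n/2)/\omega(D)$. Since $\omega(D)\le2MD$, letting $D\to0$ shows that
$$\frac{\log(n/2)}{4M}\quad\text{is attainable for }n\ge4.\tag{19}$$

### D.1 SIMULATION OF A CONTROLLED FLOW

Let $\psi_0(t)=c_+t$ for $t\ge0$ and $\psi_0(t)=c_-t$ for $t\le0$. For $\theta,\ell\in\mathbb R^n$, let $\pi_\theta$ be the softmax of $\theta$ and set
$$F(\theta,\ell)_a=\psi_0\big(\langle\pi_\theta,\ell\rangle-\ell_a\big).$$
A *schedule* is a bounded piecewise continuous map $\ell:[0,T]\to[0,\infty)^n$. It drives the equation $\dot\theta=F(\theta,\ell(t))$ with $\theta(0)=0$. Its *cost* is $\int\langle\pi_\theta,\ell\rangle\,dt$, and the *load* of action $a$ is $\int\ell_a\,dt$.

**Lemma D.1.** *Let $R>0$ be attainable. Take a schedule whose loads are all below $\gamma R$. Optionally append one interval on which $\ell$ is constant and has a zero coordinate. Then every number below the total cost is attainable.*

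*Proof.* For bounded $\ell$, the map $F$ is bounded and Lipschitz in both variables. By Grönwall's inequality, approximation by a step function in $L^1$ changes the cost arbitrarily little. Since $F$ is positively homogeneous in $\ell$, we may also rescale each interval to unit length. So assume that $\ell=\ell^j$ on $[j-1,j)$ for $j=1,\dots,J$, where
$$\sum_{j<J}\ell_a^j<\gamma R\ \text{ for all }a,\qquad\min_a\ell_a^J=0.$$
If no interval was appended, take $\ell^J=0$.

Fix a small $\epsilon>0$ and set $k_0=0$. For each $j<J$ in turn, choose a gadget with pulse $f^j$ and area $R_j\ge R$, and then a time $k_j>k_{j-1}$, such that $u^j=f^j/R_j$ satisfies
$$u_0^j\le\frac\epsilon{1+k_{j-1}},\qquad\sum_{k\ge k_j}u_k^j\le\epsilon.$$
Finally choose an integer $k_J\ge(1+k_{J-1})/\epsilon$ and put $u_k^J=1/k_J$ for all $k$. Each $u^j$ is bounded by $\epsilon$. It has mass between $1-2\epsilon$ and $1$ on the window $W_j=[k_{j-1},k_j)$, and mass at most $2\epsilon$ on the rest of $[0,k_J)$.

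Add a new marked state $s$. Action $a$ has reward $1-\ell_a^J/(\eta k_J)$. It enters the marked state of gadget $j<J$ with probability $\ell_a^j/(\gamma R_j)$, and otherwise moves to $\bot$. For small $\epsilon$ this is a gadget, and
$$\eta\big(V^*(s)-Q^k(s,a)\big)=\sum_{j\le J}u_k^j\ell_a^j.$$
These vectors are $O(\epsilon)$, so the new height is $O(\epsilon)$. The sum of their norms over $k<k_J$ is $O(1)$.

Since $\psi(t)=\psi_0(t)+o(|t|)$, the logits $\theta_k(a)=\sum_{i<k}\psi(\eta A^i(s,a))$ satisfy
$$\theta_{k+1}=\theta_k+u_k^jF(\theta_k,\ell^j)+\xi_k\quad(k\in W_j),\qquad\sum_{k<k_J}\|\xi_k\|\to0\ \text{ as }\epsilon\to0.$$
This is an Euler scheme with mesh at most $\epsilon$ and vanishing total perturbation. For $k\in W_j$ put $t_k=j-1+\sum_{i\in W_j,\,i<k}u_i^j$. The discrete Grönwall inequality, applied to each of the $J$ windows, gives $\max_{k<k_J}\|\theta_k-\theta(t_k)\|\to0$.

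The new area is at least
$$\sum_{j\le J}\sum_{k\in W_j}u_k^j\langle\pi_{\theta_k},\ell^j\rangle,$$
and these Riemann sums tend to the total cost. □

### D.2 AMPLIFICATION

**Lemma D.2.** *If (1) fails, there is an even $n$ for which every $R$ is attainable.*

*Proof when $\kappa\ge1/\gamma$.* Choose an even $n$ with $\log(n/2)\ge2+\kappa+2c_+$. Let $R>0$ be attainable and let $0<T<\gamma R$. Write $x(t)$ for the probability of action $1$. Apply $\ell=(1,0,\dots,0)$ for time $T$, and then append $\ell=(0,1,\dots,1)$ until $x=1/2$.

On the first interval,
$$\frac d{dt}\log x=-(1-x)\big(c_-(1-x)+c_+x\big)\le-c_-(1-x)^2.$$
Thus $x(t)\le e^{-c_-t/4}/n$, and
$$\log x(T)\le-\log n-c_-T+2c_-\int_0^Tx\,dt\le-\log n-c_-T+2.$$
On the second interval, $\dot x=x(1-x)(c_+(1-x)+c_-x)$, so $x$ reaches $1/2$ in finite time. The cost of this interval is
$$\int(1-x)\,dt\ge\frac1{c_+}\int_{x(T)}^{1/2}\frac{dx}{x(1+\kappa x)}\ge\frac1{c_+}\Big(\log\frac1{2x(T)}-\kappa\Big)\ge\kappa T+2.$$
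Take $T$ close to $\gamma R$. Since $\kappa\gamma\ge1$, Lemma D.1 shows that $R+1$ is attainable. Induction from (19) completes this case.

*Proof when $\kappa<\gamma$.* We construct a schedule that returns to the uniform policy and has every load below $\gamma$ times its cost. A related use of cycles in nonlinear selection dynamics appears in Hofbauer & Weibull (1996).

**Step 1: a cycle of velocities.** Take integers $2\le J<n_0$ and $\delta\in(0,1)$, and work with $n_0$ actions. Let $\pi_{\bar\theta}$ give mass $(1-\delta)/J$ to each of the first $J$ actions and divide the remaining mass equally. Choose $x\in(0,1)$ solving
$$x=\kappa+\frac{(1-\kappa)\bar\ell}J,\qquad\bar\ell:=1-\delta+\delta x.$$
A solution exists because the right side of the first equation is an affine function of $x$ mapping $[0,1]$ into $(0,1)$.

For $j\le J$, let $\ell^j$ equal $J$ at action $j$, zero at the other first $J$ actions, and $x$ at the remaining actions. Then $\langle\pi_{\bar\theta},\ell^j\rangle=\bar\ell\in(x,1)$. With $v^j=F(\bar\theta,\ell^j)$,
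$$\sum_{j\le J}v_a^j=\begin{cases}c_+\big[(J-1)\bar\ell-\kappa(J-\bar\ell)\big],&a\le J,\\ c_+J(\bar\ell-x),&a>J.\end{cases}$$
The equation for $x$ makes these two values equal. Hence $\sum_jv^j$ is a multiple of the all-ones vector $\mathbf 1$.

The average coordinate of $\ell^j$ is at most $x+J/n_0$. Since $\kappa<\gamma$, we can choose $J$ large, $\delta$ small and then $n_0$ large so that
$$x+J/n_0<\gamma\bar\ell.\tag{20}$$

**Step 2: following a polygon.** Given $\theta$ and a velocity $v$, there is a unique real $z$ such that the vector $X_a=\psi_0^{-1}(v_a+z)$ has mean zero under $\pi_\theta$. It depends continuously on $\theta$, because this mean is continuous and increases in $z$ with slope bounded below. Define $\Lambda(\theta,v)_a=\max_bX_b-X_a\ge0$. Then
$$F(\theta,\Lambda(\theta,v))=v+z\mathbf 1,\qquad\Lambda(\bar\theta,v^j)=\ell^j.$$
Multiples of $\mathbf 1$ do not affect the policy. Thus the policies along any polygonal path of logits are generated by a schedule.

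Starting at $\bar\theta$, follow each velocity $v^j$ for time $h$. The policy returns to $\pi_{\bar\theta}$. As $h\to0$, this loop has cost $hJ(\bar\ell+o(1))$ and average load at most $hJ(x+J/n_0+o(1))$. By (20), for small $h$ its average load is strictly below $\gamma$ times its cost.

Now move from the uniform policy to $\pi_{\bar\theta}$, repeat the loop, and move back. With enough repetitions, the same strict inequality holds for the whole schedule. Concatenate the $n_0$ cyclic relabelings of this schedule. The result returns to the uniform policy, gives every action the same load $U$, and has cost $E$ with
$$0<U<\gamma E.$$

**Step 3: iteration.** Replacing every action by the same number of identical copies preserves $U$ and $E$. Such a schedule therefore exists for every multiple $n$ of $n_0$.

If $R>0$ is attainable, repeat the schedule $\lceil\gamma R/U\rceil-1$ times. All loads are below $\gamma R$, and the cost is at least $(\gamma E/U)R-E$. This exceeds $R+1$ whenever
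$$R>R_*:=\frac{E+1}{\gamma E/U-1}.$$
Choose an even multiple $n$ of $n_0$ with $\log(n/2)/(4M)>R_*$. By (19), Lemma D.1 and induction, every $R$ is attainable. □

### D.3 PROOF OF THEOREM 3.3

Take $n$ from Lemma D.2 and set $k_0=0$. For $j=1,2,\dots$, choose a gadget with pulse $f^j$ and area $R_j$, and then a time $k_j>k_{j-1}$, such that
$$f_0^j\le\frac1{1+k_{j-1}},\qquad m\gamma2^{-j-1}R_j\ge j+M\Big(1+\sum_{i<j}R_i\Big),\qquad\sum_{k<k_j}f_k^j\ge\frac{R_j}2.$$

Add a root at which all actions have reward $1$, and split its actions into two halves. The first half enters gadget $j$ with probability $2^{-j}$ for each even $j$. The second half does so for each odd $j$. The remaining probability goes to $\bot$. This MDP is countable, and every root action is optimal.

In the notation of Lemma A.3, $z_0=0$ and
$$d_k=\gamma\sum_{j\ge1}(-1)^{j+1}2^{-j}f_k^j.$$
By that lemma and (5), $z_{k+1}-z_k=\mu_kd_k$ for some $\mu_k\in[m,M]$. For $i>j$, the height bound gives $\sum_{k<k_j}f_k^i\le1$. Consequently,
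$$(-1)^{j+1}z_{k_j}\ge m\gamma2^{-j}\frac{R_j}2-M\sum_{i<j}R_i-M\sum_{i>j}2^{-i}\ge j.$$
The probability of the first half of the root actions therefore has upper limit $1$ and lower limit $0$.

If only the first $J$ gadgets are kept, the MDP is finite and the same estimate holds for all $j\le J$. The trajectory length at the root then tends to infinity with $J$. □
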